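# Pairwise Fairness in Online Price Discrimination: The Longest Path Decides What Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative price fairness limits the price gap between two customer groups to a fraction $\lambda$ of the gap between their unconstrained optimal prices. Chen, Lyu, Zhang and Zhou showed that learning nonparametric demand under this rule costs $\tilde\Theta(T^{4/5})$ regret over $T$ periods. We ask what happens when there are $N$ groups and the rule is imposed on every pair, or on every edge of a comparison graph. When all pairs are compared, the optimal regret per group at fixed confidence is $\Theta(\min\{T,\,N(\log N)^{1/5}T^{4/5}\})$. For any connected graph with at most $T$ vertices and worst-case market shares, sublinear regret is possible if and only if its longest path has length $o((T/\log T)^{1/5})$. A second transition occurs at much shorter paths. Over graphs with no path longer than $L\le T^{1/5}$, the worst-case regret is $T^{4/5+o(1)}$ exactly when $L=o(\log T)$, and it is $(LT)^{5/6+o(1)}$ as soon as $L/\log T\to\infty$. Under a soft constraint, $\tilde O(T^{4/5})$ regret is attainable on every graph.

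## 1. Introduction

Online retailers divide their customers into many groups, by region, age or purchase history. A complaint about unfair prices, however, usually concerns two of these groups. A regulator who has chosen a fairness rule for two groups must therefore also decide which pairs to compare. This paper shows that the choice can determine whether a compliant seller is able to learn her prices at all.

We start from the relative price fairness of Cohen, Elmachtoub and Lei (2022), whose online version is due to Chen, Lyu, Zhang and Zhou (2026), abbreviated CLZZ. Let $p_i^\sharp$ be the unknown unconstrained optimal price of group $i$, and fix $\lambda\in(0,1)$. Given a *comparison graph* $G=(V,E)$ on the groups, we require in every period that
$$|p_i-p_j|\le\lambda\,|p_i^\sharp-p_j^\sharp|\qquad\text{for all } ij\in E. \tag{1}$$
A single edge is the main model of CLZZ. The complete graph protects every pair, a star compares each group with a reference group, and a tree compares each segment of a hierarchy with its parent.

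Our question is: *on which comparison graphs can the seller learn while obeying (1), and at what cost?* The answer is governed by $\ell=\ell(G)$, the number of edges in a longest simple path. The table gives the optimal regret per unit of market, at fixed confidence and for $N\le T$.

| Comparison graph | Optimal regret |
|---|---|
| Complete graph | $\Theta(\min\{T,\ N(\log N)^{1/5}T^{4/5}\})$ |
| Any graph, worst-case shares | $o(T)$ if and only if $\ell=o((T/\log T)^{1/5})$ |
| Worst graph with $\ell\le L$, where $L=o(\log T)$ | $T^{4/5+o(1)}$ |
| Worst graph with $\ell\le L$, where $\log T\ll L\le T^{1/5}$ | $(LT)^{5/6+o(1)}$ |

### 1.1. Comparison with Other Multi-group Constraints

For $N$ groups, CLZZ follow Cohen et al. (2022) and bound every gap by the single number $\lambda\max_{k,l}|p_k^\sharp-p_l^\sharp|$. They state a regret bound of $\tilde O(T^{4/5})$ per group. This range constraint allows two groups with identical demand to pay different prices. It also lets the addition of one remote group loosen the protection of all the others.

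Constraint (1) on the complete graph has neither feature. Our results show that it is harder to learn by a factor of order $N$, up to logarithms, until the regret becomes linear.

### 1.2. Technical Contributions

**Technical Contribution I: exploring in parallel.** To locate $p_i^\sharp$, the seller offers group $i$ prices near $p_i^\sharp$, and (1) restricts which groups can be tested together. We show that the conflicts between tests form a partial order and that every antichain can be tested by one fair price vector. We then bound the height of this order in terms of $\ell$ and the accuracy, independently of $N$.

**Technical Contribution II: forcing exploration to be sequential.** We construct instances in which every fair period tests at most one relevant group, while the losses from unresolved groups add up along paths. Placing the optimal prices on a Cantor set achieves this even on trees of nearly logarithmic depth. That construction produces the exponent $5/6$.

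Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 give the policy and the lower bounds, and Section 6 combines them. Section 7 treats soft constraints and Section 8 concludes. Proofs are in the supplementary materials.

## 2. Related Works

**Dynamic pricing.** The closest work is CLZZ. We use their demand assumptions and their three-stage design. We also use their observation that a revenue perturbation of size $h^2$ can move the constraint by order $h$.

Other online pricing models impose a known absolute gap (Cohen, Miao and Wang 2025), equal offered and accepted prices in expectation (Xu, Qiao and Wang 2023), or similar prices for similar utilities (Chen, Simchi-Levi and Wang 2023). Elmachtoub, Kim and Tan (2026) study relative fairness for two groups with offline linear demand estimation. Alon, Mansour and Tennenholtz (2013) place known price-gap bounds on the edges of a network and study the resulting offline optimization problem. To our knowledge, learning under (1) has not been studied beyond a single edge.

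**Fairness.** Constraint (1) is individual fairness in the sense of Dwork et al. (2012), with a metric determined by the unknown rewards. Gillen et al. (2018) and Bechavod, Jung and Wu (2020) handle an unknown metric through an auditor who reports violations, and they allow some violations to occur. Xue et al. (2026) obtain optimal contextual bandit rates under a known metric.

The nearest precedent for our effect is Joseph et al. (2016). In their meritocratic bandit model, chains of overlapping confidence intervals force equal treatment and make learning polynomially slower in the number of arms. Here the chains run through a graph, and the constraint also limits which groups can be tested at once.

We use several classical tools: the extension formula of McShane (1934), the antichain decomposition of Mirsky (1971), a Whitney-type dyadic decomposition, and an averaged change of measure in the style of Gerchinovitz, Ménard and Stoltz (2020).

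## 3. Problem Formulation

The graph $G$ is connected and has $N\ge2$ vertices. Group $i$ has a known market share $w_i\ge0$, with $\sum_iw_i=1$. In period $t\le T$, the seller posts $p^{(t)}\in[\underline p,\overline p]^V$. For each group she observes a demand $D_i^{(t)}\in[0,1]$ with conditional mean $d_i(p_i^{(t)})$. The marginal cost is $c$, and $p_i^\sharp$ maximizes $R_i(p)=(p-c)d_i(p)$.

**Assumption 1 (CLZZ).** There are known constants $K\ge1$ and $C>0$ such that, for each $i$:

- (a) $d_i$ is decreasing, and $|p-p'|/K\le|d_i(p)-d_i(p')|\le K|p-p'|$.
- (b) As a function of the attainable demand, $R_i$ is $C$-strongly concave.

A price vector is *fair* if it satisfies (1). Let $p^*$ maximize $R(p)=\sum_iw_iR_i(p_i)$ over fair vectors, and put
$$\mathrm{Reg}_T=\sum_{t=1}^T\big[R(p^*)-R(p^{(t)})\big].$$

An unfair period can have negative regret, so we require fairness and low regret on the same event. Fix $\delta\in(0,0.1]$. Let $\mathrm{Reg}^*_T(G,w)$ be the infimum of the numbers $r$ for which some policy satisfies, on every instance,
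$$\Pr\big[\text{all } p^{(t)}\text{ are fair and }\mathrm{Reg}_T\le r\big]\ge1-\delta .$$
Write $\mathrm{Reg}^*_T(G)$ for its supremum over $w$, and $\mathrm{Reg}^{\rm eq}_T(G)$ for its value at equal shares. Multiplying the latter by $N$ gives the total regret in the normalization of CLZZ.

Throughout, $\Lambda=\ln(N/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\lambda,K,C,c,\underline p,\overline p$. Upper bounds hold for all values of these parameters. Lower bounds, and hence two-sided statements, are for $[\underline p,\overline p]=[10,12]$, $c=0$, $K\ge200$, $C\le1$ and any fixed $\lambda\in(0,1)$.

## 4. Dynamic Pricing Policy under Pairwise Fairness

The policy has an integer accuracy parameter $S\ge1$. Set
$$h_s=(\overline p-\underline p)2^{-s},\qquad \Gamma_s=\{\underline p+kh_s:0\le k\le2^s\},\qquad P=\max_p|p-c|,\qquad\mu=\frac{C}{2K^2}.$$
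Let $\Pi$ denote projection onto the price range. Given estimates $\hat p_i\in\Gamma_s$, define the *certified caps*
$$\xi_{ij}=\lambda\big(|\hat p_i-\hat p_j|-2h_s\big)_+,\qquad ij\in E. \tag{2}$$
If $|\hat p_i-p_i^\sharp|\le h_s$ for all $i$, then every vector with $|p_i-p_j|\le\xi_{ij}$ on all edges is fair.

**Algorithm 1.** Run the following stages, stopping at period $T$.

1. Run ExploreInBatches to estimate the unconstrained optimal prices.
2. Run ExploreCertifiedOPT to obtain a price vector $\hat p^*$.
3. Offer $\hat p^*$ in all remaining periods.

**The ExploreInBatches subroutine.** Let $\rho$ be the shortest-path distance in $G$ with edge lengths $\xi_{ij}$. Define
$$u\prec v\quad\Longleftrightarrow\quad\hat p_v-\hat p_u>\rho(u,v).$$
Thus two groups are comparable exactly when the caps prevent offering both of them their estimated optimal prices.

**Lemma 1.** The relation $\prec$ is a strict partial order. If its longest chain has $k$ elements, then $V$ can be partitioned into $k$ antichains. For any nonempty antichain $Z$ and real $a$, the vector
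$$q_i(Z,a)=\Pi\Big(a+\min_{u\in Z}\{\hat p_u+\rho(u,i)\}\Big)$$
obeys the caps, and $q_u(Z,a)=\Pi(\hat p_u+a)$ for all $u\in Z$.

**Algorithm 2 (ExploreInBatches).** Initialize $\hat p_i=\underline p$ for all $i$. In round $s=0,\dots,S-1$:

1. Compute the caps (2) and the partition of Lemma 1.
2. For each antichain $Z$ and each $e\in\{-2,-1,0,1,2\}$, offer $q(Z,eh_{s+1})$ for $n_s$ periods, where
$$n_s=\big\lceil 8P^2\mu^{-2}h_{s+1}^{-4}\ln(20N2^{S-s}/\delta)\big\rceil .$$
3. Replace each $\hat p_u$ by the price with the highest average observed profit among the five tested in its own batch.

The following lemma controls the number of batches. Put
$$\beta(\ell,S)=2\ell\Big(\frac{12}{\lambda}\Big)^{\ell}\binom{S+\ell}{\ell},\qquad\chi_S=\min\{N,\ 2^S,\ \beta(\ell,S)\}.$$

**Lemma 2.** In every round, every chain has at most $\chi_S$ elements.

**Theorem 1.** Algorithm 2 uses $O(\chi_S16^S\Lambda)$ periods. With probability at least $1-\delta/2$, all its prices are fair and its output satisfies $|\hat p_i-p_i^\sharp|\le h_S$ for all $i$.

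**The ExploreCertifiedOPT subroutine.** This stage estimates the profit curves using uniform prices, which are always fair.

**Algorithm 3 (ExploreCertifiedOPT).**

1. Offer each $p\in\Gamma_S$ to all groups for $\lceil4^S\ln(8N2^S/\delta)\rceil$ periods. Let $\hat R_i(p)$ be the average observed profit of group $i$.
2. Return a maximizer $\hat p^*$ of $\sum_iw_i\hat R_i(p_i)$ over the vectors in $\Gamma_S^V$ that obey (2) with $s=S$.

The second step is a maximum-weight closure problem in the indicators $\mathbf 1\{p_i\ge x\}$, so one minimum cut solves it (Picard 1976).

**Theorem 2.** Algorithm 3 uses $O(16^S\Lambda)$ periods. Suppose $|\hat p_i-p_i^\sharp|\le h_S$ for all $i$. Then $\hat p^*$ is fair, and with probability at least $1-\delta/2$,
$$R(p^*)-R(\hat p^*)\lesssim\ell\,2^{-S}.$$

Choosing $S$ gives our main upper bound.

**Theorem 3.** Let $\chi=\min\{N,\beta(\ell,\lceil\log_2T\rceil)\}$. For every connected graph,
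$$\mathrm{Reg}_T^*(G)\lesssim\min\Big\{T,\ \ (\chi\Lambda)^{1/5}(\ell T)^{4/5},\ \ \Lambda^{1/6}(\ell T)^{5/6}\Big\}.$$

For example, a star has $\ell\le2$ and $\chi=O(\log^2T)$. Its regret is $\tilde O(T^{4/5})$, with only logarithmic dependence on $N$.

## 5. Lower Bound

All our lower bounds come from one structure.

**Definition 1.** Let $\Delta\in(0,1]$ and $m\phi\ge1/4$. An *$(m,\phi,\Delta)$-configuration* in $(G,w)$ consists of:

- disjoint sets $A,B\subseteq V$, each of share at least $1/4$, with $A$ inducing a connected subgraph;
- a rooted tree in $G$ with vertex set $B$, whose root has a neighbor in $A$;
- labels $z:B\to[0,1]$ that are nondecreasing away from the root;
- a set $U\subseteq B$ of $m$ vertices, none of which is the parent of another.

Write $B_v$ for the subtree rooted at $v$, and $u\wedge v$ for the lowest common ancestor. We require:

- **(C1)** $w(B_u)\ge\phi$ for every $u\in U$.
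- **(C2)** $z_v\ge z_u+\Delta$ whenever $v$ is a child of $u\in U$.
- **(C3)** $|z_u-z_v|-\lambda(z_u+z_v-2z_{u\wedge v})\ge\Delta$ for all distinct $u,v\in U$.

**Theorem 4.** If $(G,w)$ has an $(m,\phi,\Delta)$-configuration, then
$$\mathrm{Reg}^*_T(G,w)\gtrsim m\phi\,T\,\min\Big\{\Delta,\ \Big(\frac{\ln(m/\delta)}{\phi T}\Big)^{1/5}\Big\}.$$

**Construction of the hard instances.** Write prices as $p=11+x$ with $x\in[-1,1]$. Set
$$\kappa=\frac1{200},\qquad\eta=\frac{1-\lambda}{100},\qquad\tau=\frac{\lambda\eta^2}{2},\qquad h=\frac{\tau}{100}\min\Big\{\Delta,\Big(\frac{\ln(m/\delta)}{\phi T}\Big)^{1/5}\Big\}.$$
In particular, $h\le\eta\Delta/20$ and $9h\le\tau m\phi/2$.

Put $a_v=1/8+\eta z_v$ on $B$, $a_v=-\alpha$ on $A$, and $a_v=0$ elsewhere. Choose $\alpha$ so that $\sum_iw_ia_i=0$. Since $w(A)\ge1/4$, we have $0<\alpha<1$.

Let $g$ be the odd function whose derivative on $[0,7h]$ interpolates linearly between
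$$(0,2h),\quad(h,2h),\quad(5h,-2h),\quad(7h,0),$$
and is zero beyond $7h$. Then $g$ vanishes outside $[-7h,7h]$. Moreover $|g|\le4h^2$, $|g'|\le2h$, and $|g''|\le1$ wherever it exists.

For $\Sigma\subseteq U$, the instance $\mathcal I_\Sigma$ has independent Bernoulli demands with means $d_i(p)=R_i(p)/p$, where
$$R_i(11+x)=1-\kappa\big[(x-a_i)^2-\mathbf 1\{i\in\Sigma\}\,g(x-a_i)\big].$$
We say that a price vector *tests* $u\in U$ if $|x_u-a_u|\le7h$.

**Lemma 3.** Each $\mathcal I_\Sigma$ satisfies Assumption 1. Its unconstrained optimal prices are $11+\theta_i$, where $\theta_i=a_i+h\mathbf 1\{i\in\Sigma\}$. For $u\in U\setminus\Sigma$, the one-period KL divergence between $\mathcal I_{\Sigma\cup\{u\}}$ and $\mathcal I_\Sigma$ is at most $h^4$ if $u$ is tested, and is zero otherwise.

**The price of a test and the price of caution.** Let $v^-$ be the parent of $v\in B$. For the root, let it be a fixed neighbor in $A$. We say that a price vector *claims* $u\in U$ if
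$$x_u-x_{u^-}>\lambda(a_u-a_{u^-}).$$

**Lemma 4.** Let $p=11+x$ be fair in $\mathcal I_\Sigma$, and let $J(p)$ be the set it claims. Then $J(p)\subseteq\Sigma$, the vector tests at most one group, and
$$\frac{R(p^*)-R(p)}{\kappa}\ \ge\ \frac{(1-\lambda)^2}{576}\mathbf 1\{p\text{ tests a group}\}+\frac{\lambda(1-\lambda)}4\,\phi h\,|\Sigma\setminus J(p)|-9h^2 .$$

A successful seller must therefore claim most of $\Sigma$ without a single false claim. She must also gather the evidence one group at a time. The proof of Theorem 4 shows that this takes order $mh^{-4}\ln(m/\delta)$ periods.

**Paths and Cantor trees.** We apply Theorem 4 to two configurations.

**Corollary 1.** Every connected graph satisfies
$$\mathrm{Reg}^*_T(G)\gtrsim\min\Big\{T,\ \ell\,T^{4/5}\ln^{1/5}\frac{\ell+1}{\delta}\Big\}.$$
The bound holds for shares that are uniform on a longest path.

**Corollary 2.** Let $\epsilon=(1-\lambda)/4$. For all integers $k\ge1$, $b\ge2$ and $\nu\ge0$, there is a tree $G$ with $8kb^\nu$ vertices and $\ell(G)\le8k+2\nu b$ such that
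$$\mathrm{Reg}^{\rm eq}_T(G)\gtrsim kT\min\Big\{\frac{\epsilon^{\nu+1}}{kb^\nu},\ \Big(\frac{b^\nu}{T}\Big)^{1/5}\Big\}.$$

## 6. Discussion on the Optimal Regret and Its Key Causes

For the complete graph, our bounds match up to a constant.

**Theorem 5.** If $G$ has a Hamiltonian path, and in particular if $G$ is complete, then
$$\mathrm{Reg}^{\rm eq}_T(G)\asymp\mathrm{Reg}^*_T(G)\asymp\min\big\{T,\ N\,T^{4/5}\ln^{1/5}(N/\delta)\big\}.$$

In the next two theorems, $T\to\infty$ and $\delta$ may vary in $[1/T,0.1]$.

**Theorem 6.** Let $G_T$ be connected graphs with at most $T$ vertices. Then $\mathrm{Reg}_T^*(G_T)=o(T)$ if and only if $\ell(G_T)=o((T/\log T)^{1/5})$.

**Theorem 7.** Let $1\le L=L(T)\le T^{1/5}$. Let $W_T(L)$ be the largest value of $\mathrm{Reg}_T^*(G)$ over connected graphs with at most $T$ vertices and $\ell(G)\le L$.

- (a) $W_T(L)=T^{4/5+o(1)}$ if and only if $L=o(\log T)$.
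- (b) If $L/\log T\to\infty$, then $W_T(L)=(LT)^{5/6+o(1)}$.

The lower bounds in both parts hold for trees with equal shares.

Two effects explain these rates.

**The role of accumulated margins.** At accuracy $h$, the seller gives up a safety margin of order $h$ on each edge. The margins add along a path, which costs up to order $\ell hT$.

**The role of conflicting tests.** Each batch takes about $h^{-4}$ periods. The number of batches lies between $1$ and order $1/h$. Balancing against $\ell hT$ at these two extremes gives the exponents $4/5$ and $5/6$. Lemma 2 keeps the number of batches at $h^{-o(1)}$ when $\ell\ll\log(1/h)$. The Cantor trees need $h^{-1+o(1)}$ batches when $\ell\gg\log(1/h)$.

## 7. Extensions

For two groups, CLZZ obtain the same exponent under hard and soft constraints. On graphs the two formulations separate. Replace (1) by the per-period penalty
$$\gamma\max_{ij\in E}\big(|p_i-p_j|-\lambda|p_i^\sharp-p_j^\sharp|\big)_+,$$
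and keep the benchmark $p^*$.

**Theorem 8.** For every $G$, $w$ and $\gamma\ge0$, some policy has regret plus total penalty $O((1+\gamma)\Lambda^{1/5}T^{4/5})$ with probability at least $1-\delta$.

Thus, on the complete graph with $\lceil T^{1/5}\rceil$ groups, a fixed fine on the worst violation permits regret $\tilde O(T^{4/5})$. The hard constraint forces regret $\Theta(T)$.

## 8. Conclusion and Future Directions

The longest path of the comparison graph determines whether relative fairness is compatible with learning under worst-case shares. It also locates a transition in the worst-case exponent from $4/5$ to $5/6$.

Two questions remain open. When $L=\Theta(\log T)$, we show that the exponent exceeds $4/5$ but do not compute it. We also do not determine the exact regret for each individual graph and share vector.

---

# Supplementary Materials

## A. Proofs Omitted in Section 4

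By the Azuma–Hoeffding inequality, the average of $n$ consecutive profit observations at one price misses its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/P^2}$, conditionally on the past. We analyze the exploration stages as if they run to completion. Stopping at $T$ only removes fair periods, whose regret is nonnegative.

### A.1. Proof of Lemma 1

The relation is irreflexive, and it is transitive by the triangle inequality for $\rho$. Group the vertices by the size of the longest chain ending at them. This gives $k$ antichains.

The function $i\mapsto\min_{u\in Z}\{\hat p_u+\rho(u,i)\}$ changes by at most $\rho(i,j)\le\xi_{ij}$ across an edge $ij$. Shifting and projecting preserve this bound. At $i\in Z$ the minimum equals $\hat p_i$, because no $u\in Z$ satisfies $u\prec i$. ∎

### A.2. Proof of Lemma 2

In round $s\le S-1$, give vertex $i$ the integer label $z_i=(\hat p_i-\underline p)/h_s\in\{0,\dots,2^S-1\}$. Labels in a chain are distinct, which proves the bounds $N$ and $2^S$.

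For the third bound, put $\omega=2/\lambda$. Call a vertex set $Y$ *local* in a graph $H$ if its labels are distinct and any two of its vertices $u,v$ are joined in $H$ by a path with
$$\sum_{ij\text{ on the path}}|z_i-z_j|\le\omega|z_u-z_v|.$$

*Step 1: a thinned chain is local.* Suppose $u\prec v$. A simple path attaining $\rho(u,v)$ has at most $\ell$ edges, so (2) gives
$$\sum_{ij\text{ on the path}}|z_i-z_j|<|z_u-z_v|/\lambda+2\ell .$$
Keep the first element of the chain and every $2\ell$-th element after it. The retained labels differ by at least $2\ell$, so the retained set is local in $G$. It contains at least a $1/(2\ell)$ fraction of the chain.

*Step 2: local sets are small.* A *dyadic block* of size $2^j$ is a set $\{a2^j,\dots,(a+1)2^j-1\}$ with $a$ an integer. A rooted spanning tree of $H$ is *normal* if every edge of $H$ joins an ancestor to a descendant.

We claim that if $H$ has a normal spanning tree of height at most $k$, and $Y$ is local in $H$ with labels in a dyadic block of size $2^j$, then
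$$|Y|\le(12/\lambda)^k\binom{j+k}{k}. \tag{3}$$
For $k=0$, the graph has one vertex. Let $k\ge1$, and let $r$ be the root.

Call a dyadic sub-block $I$ of size $2^i$ *good* if $i=0$ or $\operatorname{dist}(z_r,I)\ge\omega2^i$. The maximal good sub-blocks partition the given block. For $i<j$, a maximal good sub-block of size $2^i$ has a dyadic parent at distance less than $\omega2^{i+1}$ from $z_r$. There are at most $2\omega+2$ such parents. Hence the partition has at most $4\omega+4\le12/\lambda$ blocks of each size.

Suppose a good block of size $2^i$ contains the labels of at least two vertices of $Y$, so that $i\ge1$. For any two such vertices $u,v$, every label on the path supplied by locality is within $\omega|z_u-z_v|<\omega2^i$ of $z_u$. That path therefore avoids $r$.

It follows that these vertices all lie in one component of $H-r$ and are local there. That component has a normal spanning tree of height at most $k-1$. By induction, the block contains at most $(12/\lambda)^{k-1}\binom{i+k-1}{k-1}$ labels of $Y$. The same bound is trivial for a block containing at most one label. Summing over the partition and using
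$$\sum_{i=0}^j\binom{i+k-1}{k-1}=\binom{j+k}k$$
proves (3).

A depth-first search tree of $G$ is normal and has height at most $\ell$. Applying (3) with $k=\ell$ and $j=S$, together with Step 1, gives the bound $\beta(\ell,S)$. ∎

### A.3. Proof of Theorem 1

We first show that if $p$ lies between $p_i^\sharp$ and $p'$, then
$$R_i(p)-R_i(p')\ge\mu(p-p')^2. \tag{4}$$
Let $y=d_i(p)$ and $y'=d_i(p')$, and view $R_i$ as a function of demand. It decreases along the segment from $y$ to $y'$. Thus, for $t\in(0,1)$,
$$R_i(y)\ge R_i(ty+(1-t)y')\ge tR_i(y)+(1-t)R_i(y')+\tfrac C2t(1-t)(y-y')^2 .$$
Rearrange, divide by $1-t$, and let $t\to1$. Assumption 1(a) then gives (4).

Round $s$ uses $5N$ averages. All of them are within $\mu h_{s+1}^2/4$ of their means, except with probability $\delta2^{s-S}/2$. These probabilities sum to at most $\delta/2$. Assume from now on that all the averages are this accurate.

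We prove by induction that round $s$ starts with $\hat p_i\in\Gamma_s$ and $|\hat p_i-p_i^\sharp|\le h_s$. This holds for $s=0$. If it holds for $s$, then Lemma 1 shows that the round is fair.

The test prices of group $u$ are the points of $\Gamma_{s+1}$ in $[\hat p_u-h_s,\hat p_u+h_s]\cap[\underline p,\overline p]$. This interval contains $p_u^\sharp$, and its endpoints are grid points. If a test price is more than $h_{s+1}$ from $p_u^\sharp$, then its grid neighbor toward $p_u^\sharp$ is also tested. By (4), that neighbor earns at least $\mu h_{s+1}^2$ more, so the farther price is not selected. This completes the induction.

By Lemma 2, the number of periods is at most
$$5\chi_S\sum_{s<S}n_s\lesssim\chi_S\sum_{s<S}16^s(\Lambda+S-s)\lesssim\chi_S16^S\Lambda .\qquad∎$$

### A.4. Proof of Theorem 2

The number of periods is $O(8^S(\Lambda+S))=O(16^S\Lambda)$. The output is fair because it obeys the certified caps. By a union bound, all the averages $\hat R_i(p)$ are accurate to $P2^{-S}$ with probability at least $1-\delta/2$.

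It remains to find a feasible grid vector near $p^*$. Round each $\xi_{ij}$ down to a multiple $\xi'_{ij}$ of $h_S$. Then
$$\xi'_{ij}\ge\lambda|p_i^\sharp-p_j^\sharp|-5h_S\ge|p_i^*-p_j^*|-5h_S .$$
Let $\rho'$ be the shortest-path distance for these lengths. It is attained by a path with at most $\ell$ edges, so $\rho'(j,i)\ge|p_i^*-p_j^*|-5\ell h_S$.

Let $\tilde p_j$ be $p_j^*$ rounded down to $\Gamma_S$, and put $q_i=\min_j\{\tilde p_j+\rho'(j,i)\}$. This vector lies in $\Gamma_S^V$, obeys the caps, and satisfies
$$p_i^*-6\ell h_S\le q_i\le p_i^* .$$
Each $R_i$ is $(1+PK)$-Lipschitz. Hence
$$R(\hat p^*)\ge R(q)-2P2^{-S}\ge R(p^*)-6(1+PK)\ell h_S-2P2^{-S}.\qquad∎$$

### A.5. Proof of Theorem 3

Each period has regret at most $2P$, so uniform pricing gives the bound $T$. By Theorems 1 and 2, with probability at least $1-\delta$, Algorithm 1 is fair and has regret
$$O\big(\chi_S16^S\Lambda+\ell T2^{-S}\big).$$
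If $\ell>T^{1/5}$, the other two terms in the theorem exceed $T$. Assume therefore that $\ell\le T^{1/5}$.

For the second term, take $S=\lfloor\frac15\log_2(\ell T/(\chi\Lambda))\rfloor$. Then $S\le\log_2T$, so $\chi_S\le\chi$. For the third term, take $S=\lfloor\frac16\log_2(\ell T/\Lambda)\rfloor$ and use $\chi_S\le2^S$. If either choice gives $S<1$, the corresponding term is at least $T/2$, and uniform pricing suffices. ∎

## B. Proofs Omitted in Section 5

### B.1. Proof of Lemma 3

We drop the group index. The function $R$ is continuously differentiable and piecewise twice differentiable, with
$$0.975\le R\le1.005,\qquad|R'|\le4.02\kappa,\qquad R''\le-\kappa .$$
Since $g'(h)=2h$, its derivative vanishes at $11+\theta$, which is therefore its maximizer.

Let $\Phi=R-pR'$, so that $\Phi\in[0.73,1.25]$. Then $d'=-\Phi/p^2\in[-0.0125,-0.005]$, which gives Assumption 1(a).

The second derivative of profit with respect to demand is
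$$\frac{(R'/d')'}{d'}=\frac{p^3\,(2R'\Phi+pRR'')}{\Phi^3}.$$
When $R'>0$ we have $\Phi\le R$, so in all cases $2R'\Phi\le8.04\kappa R$. Also $pRR''\le-10\kappa R$. The bracket is thus at most $-\kappa$, and $p^3/\Phi^3\ge512$. The second derivative is at most $-1$, which gives Assumption 1(b).

Adding $u$ to $\Sigma$ changes only $d_u$. The change occurs only at prices that test $u$, and it is at most $4\kappa h^2/10$. All demand means lie in $[0.08,0.11]$. The Bernoulli inequality $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$ now gives the bound $h^4$. ∎

### B.2. Proof of Lemma 4

By (C2) and $h\le\eta\Delta$, we have $\theta_v\ge\theta_{v^-}$ for every $v\in B$. Fairness therefore makes the slack
$$\sigma_v=\lambda(\theta_v-\theta_{v^-})-(x_v-x_{v^-})$$
nonnegative.

*Claims.* For $u\in U$ we have $\theta_{u^-}=a_{u^-}$. Claiming $u\notin\Sigma$ would give $\sigma_u<0$, so $J(p)\subseteq\Sigma$. For $u\in\Sigma\setminus J(p)$, we have $\sigma_u\ge\lambda h$.

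*Tests.* Summing (1) along a tree path gives, for $u,v\in B$,
$$|x_u-x_v|\le\lambda(\theta_u+\theta_v-2\theta_{u\wedge v})\le\lambda\eta(z_u+z_v-2z_{u\wedge v})+2h. \tag{5}$$
If distinct $u,v\in U$ were both tested, then $|x_u-x_v|\ge\eta|z_u-z_v|-14h$. By (5) and (C3), this would give $\eta\Delta\le16h$, a contradiction.

Suppose one group $u$ is tested. Then (5) gives $x_v\ge1/8-9h-2\eta$ for every $v\in B$. Hence
$$x_v-\lambda a_v\ge(1-\lambda)/8-4\eta\ge(1-\lambda)/12 .$$
Since $w(B)\ge1/4$, we obtain
$$\sum_iw_i(x_i-\lambda a_i)^2\ge\frac{(1-\lambda)^2}{576}\mathbf 1\{p\text{ tests a group}\}. \tag{6}$$

*Regret.* Let $y=\lambda\theta$. The prices $11+y$ satisfy (1) for every pair of groups, so $R(p^*)\ge R(11+y)$. Use $|g|\le4h^2$, $|y_i-\lambda a_i|\le h$, and the identity
$$(x-a)^2=(x-\lambda a)^2-2(1-\lambda)ax+(1-\lambda^2)a^2 .$$
They give
$$\frac{R(p^*)-R(p)}\kappa\ge\sum_iw_i(x_i-\lambda a_i)^2+2(1-\lambda)\sum_iw_ia_i(y_i-x_i)-9h^2. \tag{7}$$

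The set $A$ is connected and $\theta$ is constant on it, so $x$ and $y$ are constant on $A$. Since $\sum_iw_ia_i=0$, we may subtract the value of $y-x$ on $A$ from every coordinate and then telescope along the tree. This yields
$$\sum_iw_ia_i(y_i-x_i)=\sum_{v\in B}\Big(\sum_{i\in B_v}w_ia_i\Big)\sigma_v\ \ge\ \frac\phi8\,\lambda h\,|\Sigma\setminus J(p)|,$$
where the inequality uses (C1) and $a_i\ge1/8$ on $B$. Substituting this and (6) into (7) proves the lemma. ∎

### B.3. Proof of Theorem 4

Let $M=m\phi hT$. Suppose some policy, on every $\mathcal I_\Sigma$, is fair and has $\mathrm{Reg}_T\le\kappa\tau M/2$ with probability at least $1-\delta$. Call this event *success*. We derive a contradiction.

*Step 1: what success implies.* Let $n$ count the pairs $(t,u)$ such that $p^{(t)}$ tests $u$. Let $J$ be the set of groups ever claimed. On success, $J\subseteq\Sigma$. Summing Lemma 4 and using $9h^2T\le\tau M/2$ gives
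$$\frac{(1-\lambda)^2}{576}\,n+\frac{\lambda(1-\lambda)}4\,\phi hT\,|\Sigma\setminus J|\le\tau M .$$
Since $\tau=\lambda(1-\lambda)^2/20000$, it follows that $n\le M/30$ and $|\Sigma\setminus J|\le m/8$.

Stop the policy just before any period whose prices would raise the test count above $M/30$. Let $\mathbb P_\Sigma$ be the law of the stopped history, and compute $J$ from that history. Successful runs are never stopped, so
$$\mathbb P_\Sigma\big(J\subseteq\Sigma,\ |J|\ge|\Sigma|-m/8\big)\ge1-\delta. \tag{8}$$

*Step 2: events that separate neighboring instances.* There are $m2^{m-1}$ pairs $(\Sigma,u)$ with $u\in U\setminus\Sigma$. For each of them, let $F_{\Sigma,u}$ be the event $\{J\setminus\Sigma=\{u\}\}$. Let $\pi_0$ be the average of $\mathbb P_\Sigma(F_{\Sigma,u})$ over these pairs, and let $\pi_1$ be the average of $\mathbb P_{\Sigma\cup\{u\}}(F_{\Sigma,u})$.

For fixed $\Sigma$, the events $F_{\Sigma,u}$ are disjoint, and each implies $J\not\subseteq\Sigma$. By (8),
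$$\pi_0\le\frac{2^m\delta}{m2^{m-1}}=\frac{2\delta}m .$$
For fixed $\Sigma'$, if $J\subseteq\Sigma'$ then $F_{\Sigma'\setminus\{u\},u}$ holds for every $u\in J$. By (8) again,
$$\pi_1\ge\frac{1-\delta}{m2^{m-1}}\sum_{\Sigma'\subseteq U}\Big(|\Sigma'|-\frac m8\Big)=\frac34(1-\delta)\ge\frac23 .$$

*Step 3: the available information.* Let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(\mathbb P_{\Sigma\cup\{u\}}\|\mathbb P_\Sigma)$ over the same pairs. Data processing and joint convexity give
$$\overline{\mathrm{KL}}\ge\mathrm{kl}(\pi_1,\pi_0)\ge\frac23\ln\frac m{2\delta}-\ln2\ge\frac17\ln\frac m\delta,$$
where the last step uses $m/\delta\ge10$.

By the chain rule and Lemma 3, each divergence is at most $h^4$ times the expected number of tests of $u$ under $\mathbb P_{\Sigma\cup\{u\}}$. Every stopped history contains at most $M/30$ tests in total. Therefore
$$\overline{\mathrm{KL}}\le\frac{2^mh^4M/30}{m2^{m-1}}=\frac{\phi h^5T}{15}\le\frac1{15}\ln\frac m\delta .$$
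This contradiction shows that $\mathrm{Reg}_T^*(G,w)\ge\kappa\tau M/2$. ∎

### B.4. Proof of Corollary 1

Give share $1/n$ to each of the $n=\ell+1$ vertices of a longest path. Let $B$ be its last $k=\lceil n/2\rceil$ vertices, and let $A$ be the rest of the path. Number $B$ as $1,\dots,k$ away from $A$, root it at $1$, and set $z_j=j/k$.

Let $U$ consist of the odd $j\le\lceil k/2\rceil$. This is a configuration with
$$m=\lceil k/4\rceil\ge n/8,\qquad\phi=1/4,\qquad\Delta=(1-\lambda)/k .$$
Since $n/\delta\le8m/\delta\le(m/\delta)^2$, Theorem 4 gives the result. ∎

### B.5. Proof of Corollary 2

We build rooted trees $\mathcal T_\nu$ with labels in $[0,1]$, root label $0$, and marked sets $U_\nu$. They will satisfy (C2) and (C3) with $\Delta_\nu=\epsilon^{\nu+1}/(kb^\nu)$.

Let $\mathcal T_0$ be the path $0,1,\dots,4k-1$, rooted at $0$. Set $z_j=j/(4k)$ and $U_0=\{1,3,\dots,2k-1\}$. Both conditions hold with $\Delta_0=\epsilon/k$.

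To form $\mathcal T_{\nu+1}$, take $b$ copies of $\mathcal T_\nu$, numbered $0,\dots,b-1$. Join their roots $r_0,\dots,r_{b-1}$ in a path, and root the result at $r_0$. In copy $j$, replace each label $z$ by $(j+\epsilon z)/b$. Let $U_{\nu+1}$ be the union of the marked sets.

The labels remain nondecreasing away from the root. Within one copy, (C2) and (C3) are scaled by $\epsilon/b$, as required.

Now let $u$ lie in copy $j$ and $v$ in a later copy. Then $u\wedge v=r_j$, whose label is $j/b$. The left side of (C3) equals
$$(1-\lambda)(z_v-z_u)-2\lambda\Big(z_u-\frac jb\Big)\ge\frac{4\epsilon(1-\epsilon)-2\epsilon}{b}\ge\frac\epsilon b\ge\Delta_{\nu+1},$$
because $\epsilon\le1/4$. This completes the construction.

The tree $\mathcal T_\nu$ has $4kb^\nu$ vertices and height $4k-1+\nu(b-1)$. Its $kb^\nu$ marked vertices are pairwise nonadjacent, and each has a subtree with at least $2k$ vertices.

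Let $G$ consist of two copies $A,B$ of $\mathcal T_\nu$ with an edge between their roots. Then $\ell(G)\le8k+2\nu b$. With equal shares, we have a configuration with
$$m=kb^\nu,\qquad\phi=\frac1{4b^\nu},\qquad\Delta=\Delta_\nu .$$
Theorem 4 gives the result. ∎

## C. Proofs Omitted in Sections 6 and 7

### C.1. Proof of Theorem 5

Here $\ell=N-1$, and the shares in Corollary 1 are equal. That corollary gives the lower bound. Theorem 3 with $\chi\le N$ gives the upper bound. ∎

### C.2. Proof of Theorem 6

Since $\Lambda\le2\ln T$, Theorem 3 gives
$$\mathrm{Reg}^*_T(G_T)\lesssim T\,(\ell^5\ln T/T)^{1/6},$$
which proves sufficiency. If the condition fails, then $\ell=\Omega((T/\log T)^{1/5})$ along a subsequence. On that subsequence $\ln\ell=\Omega(\ln T)$, so Corollary 1 gives regret $\Omega(T)$. ∎

### C.3. Proof of Theorem 7

*(a)* Suppose $L=o(\log T)$. The inequality $\binom{S+\ell}\ell\le(e(1+S/\ell))^\ell$ shows that $\beta(\ell,\lceil\log_2T\rceil)=T^{o(1)}$ uniformly over $\ell\le L$. Theorem 3 then gives the upper bound. Corollary 1 for a single edge gives the lower bound.

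Conversely, suppose $L\ge a\log_2T$ along a subsequence, for some $a>0$. Apply Corollary 2 with $k=1$, $b=2$ and $\nu=\lfloor a'\log_2T\rfloor$. For a small enough constant $a'>0$ and large $T$, we have
$$8+4\nu\le L,\qquad8\cdot2^\nu\le T,\qquad\epsilon^{\nu+1}2^{-\nu}\ge(2^\nu/T)^{1/5}.$$
Hence $W_T(L)\gtrsim T^{(4+a')/5}$ along the subsequence.

*(b)* The upper bound is the last term of Theorem 3. For the lower bound, fix $b\ge2$ and set
$$k=\lfloor L/16\rfloor,\qquad X=(T/k^5)^{1/6}\ge1,\qquad\nu=\lfloor\log_bX\rfloor .$$
For large $T$, the tree of Corollary 2 has at most $8kX\le T$ vertices. Its longest path has length at most $8k+2\nu b\le L$, because $L/\log T\to\infty$.

We have $X/b\le b^\nu\le X$ and $1/(kX)=(X/T)^{1/5}=(kT)^{-1/6}$. Therefore
$$W_T(L)\gtrsim\epsilon^{\nu+1}b^{-1/5}(kT)^{5/6}\ge\epsilon\,b^{-1/5}\,T^{-\log_b(1/\epsilon)}(kT)^{5/6}.$$
The exponent $\log_b(1/\epsilon)$ can be made arbitrarily small by taking $b$ large. ∎

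### C.4. Proof of Theorem 8

Modify Algorithm 2 to use one batch per round, offering $\Pi(\hat p_i+eh_{s+1})$ to every group $i$. The accuracy argument of Section A.3 is unchanged. Exploration now takes $O(16^S\Lambda)$ periods, each costing $O(1+\gamma)$.

In Algorithm 3, use the caps $\lambda|\hat p_i-\hat p_j|+3h_S$. When the estimates are accurate, $p^*$ rounded down to the grid obeys these caps. Thus $R(p^*)-R(\hat p^*)\lesssim2^{-S}$. Moreover, $\hat p^*$ violates (1) by at most $5h_S$ on each edge.

With probability at least $1-\delta$, regret plus penalty is therefore
$$O\big((1+\gamma)(16^S\Lambda+T2^{-S})\big).$$
Take $S=\lfloor\frac15\log_2(T/\Lambda)\rfloor$, or use uniform pricing if this is less than $1$. ∎
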